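# The Largest Resample Size at Which Bootstrapped ARMA Data Pass for an Independent Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ observations come from a causal, invertible ARMA process of known orders. The coefficients are unknown. So is the innovation density, which is centered, positive and smooth, with logarithm asymptotic to $-\beta|x|^\alpha$ for some $\alpha>1$. We ask how large a resample can be if its unconditional law is to be close, in total variation, to that of an independent sample from the true marginal density. For resample size $cn$ we find the exact local asymptotic minimax distance. It is zero if and only if $c\le c^*$, an explicit constant. A residual bootstrap with an accept/reject step comes arbitrarily close to the optimum, while the ordinary one has positive limiting error for every $c>0$. For Gaussian MA(1) data, $4/5\le c^*<1$. For other innovations $c^*$ can exceed one, and it is unbounded over moving average models. The main tool is a central limit theorem in Hellinger distance for the marginal density of the bootstrap series.

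**Keywords:** Residual bootstrap; convolution estimator; Le Cam deficiency; effective sample size; sample amplification; moving-average process.

## 1 Introduction

The marginal density $h$ of a linear time series can be estimated at rate $n^{-1/2}$ without a parametric model for the innovations. Saavedra & Cao (1999) showed this for MA(1) processes. Schick & Wefelmeyer (2007) obtained uniform convergence for invertible linear processes, and Truquet (2019) treated location-scale autoregressions. Schick & Wefelmeyer (2023) proved efficiency in $L^1$ for AR(1) models. Chang & Politis (2011) (CP, for short) reach the same rate by smoothing $N\gg n$ bootstrap pseudo-observations as though they were data.

This raises the question of how many pseudo-observations really are as good as data. Call any randomized map from $X_1,\dots,X_n$ to $Y_1,\dots,Y_N$ a *scheme*, and define its error as

$$\mathrm{err}_n=d_{TV}\big(\mathcal L(Y_1,\dots,Y_N),\,h^{\otimes N}\big),\tag{1}$$

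where $\mathcal L$ is the unconditional law. If (1) tends to zero, a tester who knows $h$ and sees only the output cannot tell it from an independent sample. Discarding observations achieves this with $N=n/2$ for an MA(1) process. We determine the best possible $N$ for ARMA processes with smooth, centered innovations whose tails are lighter than exponential. It can be larger than $n$.

The minimax value of (1) is a deficiency in the sense of Le Cam (1964). When the input is itself an independent sample, it was studied by Le Cam (1974) and Mammen (1986), and as *sample amplification* by Axelrod et al. (2020, 2024). In regular models, vanishing error then allows only $o(n)$ extra points. The comparison of Gaussian shift experiments is classical (Hansen & Torgersen (1974), Swensen (1980)) and suggests the form of our limit. It does not supply a scheme that works when the innovation density is unknown.

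Our scheme rejects resamples that are too unbalanced. The idea is related to the balanced bootstrap of Davison et al. (1986), to rejective sampling (Fuller (2009)), and to resampling given a sufficient statistic (Axelrod et al. (2024)). To analyze it we need a limit theorem for the bootstrap density in Hellinger distance. Root-$n$ results in the supremum and $L^1$ norms do not suffice, because they do not control likelihood ratios of $N$-fold products.

Section 2 gives this limit theorem. Section 3 presents the scheme and its optimality, Section 4 evaluates the constant, and Section 5 concludes. The conditions are listed in Appendix A and the proofs are in Appendix B.

## 2 ARMA Density Estimation in Hellinger Distance

### 2.1 The estimator

Let

$$X_t-\sum_{i=1}^p\varrho_iX_{t-i}=\varepsilon_t+\sum_{j=1}^qa_j\varepsilon_{t-j},\qquad \varepsilon_t\text{ iid with density }f,\tag{2}$$

be stationary, with $E\varepsilon_t=0$, $E\varepsilon_t^2=\sigma^2$ and $\theta=(\varrho,a)$. Write $X_t=\sum_{j\ge0}\psi_j(\theta)\varepsilon_{t-j}$ and $\varepsilon_t=\sum_{j\ge0}\pi_j(\theta)X_{t-j}$. The density of $X_t$ is $h=h_{\theta,f}$. Dots denote gradients in $\theta$, and $\varepsilon$ denotes a generic innovation. Put

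$$\ell=-f'/f,\qquad Z_t=-\sum_{j\ge1}\dot\pi_jX_{t-j},\qquad J=E\ell(\varepsilon)^2\;EZ_tZ_t^\top .$$

Let $\hat\theta$ be an efficient estimator, $m=\lceil\log^2n\rceil$, and $\hat\varepsilon_t=\sum_{j\le m}\pi_j(\hat\theta)X_{t-j}$. Like CP, we use the weighted kernel estimator of Müller et al. (2005),

$$\hat f_n(x)=\frac1{n-m}\sum_{t=m+1}^nw_tK_b(x-\hat\varepsilon_t),\qquad w_t=\frac1{1+\nu\hat\varepsilon_t},$$

but with the smaller bandwidth $b=n^{-1/3}$. The stationary bootstrap series then has marginal density $\hat h_n=h_{\hat\theta,\hat f_n}$.

### 2.2 The limit law

Let $\Pi$ be the orthogonal projection in $L^2(f)$ that removes affine functions. For $\phi\in L^2(h)$ define

$$B\phi=\Pi\sum_{j\ge0}\big\{E[\phi(X_0)\mid\varepsilon_{-j}=\cdot\,]-E\phi(X_0)\big\},\qquad d_\phi=\int\phi\,\dot h,$$

$$V(\phi)=E(B\phi)(\varepsilon)^2+d_\phi^\top J^{-1}d_\phi .$$

For bounded $\phi$, this is the efficient asymptotic variance for estimating $E\phi(X_0)$.

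A *local alternative* $(\tau,u)$ is the sequence $\theta_n=\theta+\tau/\sqrt n$, $f_n=f(1+u/\sqrt n)$. Here $\tau\in\mathbb R^{p+q}$, and $u\in C_c^\infty$ satisfies $Eu(\varepsilon)=E\varepsilon u(\varepsilon)=0$. We write $h_n=h_{\theta_n,f_n}$. The choice $(0,0)$ gives the fixed model.

**Theorem 2.1.** *Let the conditions in Appendix A hold. Under every local alternative,*

$$2\sqrt n\big(\hat h_n^{1/2}-h_n^{1/2}\big)\Rightarrow G\quad\text{in }L^2(\mathbb R),$$

*where $G$ is centered Gaussian and $\operatorname{Var}\langle G,\phi\sqrt h\rangle=V(\phi)$.*

In particular, the quadratic form $V$ on $L^2(h)$ has summable eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Also $\lambda_1>0$, because $V(x^2)>0$. Define

$$c^*=\frac1{\lambda_1}=\min_{\phi:\,V(\phi)>0}\frac{\operatorname{Var}\phi(X_0)}{V(\phi)}.\tag{3}$$

## 3 Resamples That Pass for Independent Data

Let $N/n\to c\in(0,\infty)$, and let $\phi_k$ be the normalized eigenfunctions of $V$. In a real sample, $N^{-1/2}\sum_i\phi_k(Y_i)$ has variance 1. In a sample from $\hat h_n$, estimation error raises its limiting variance to $1+c\lambda_k$. The remedy is to reduce the resampling variance to $1-c\lambda_k$ wherever this is possible.

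We estimate the spectrum by subsampling (Politis & Romano (1994)). Split the data into consecutive blocks of length $n_1=\lfloor\sqrt n\rfloor$, and compute the estimator $\hat h^{(i)}$ from block $i$ alone. Set

$$G^{(i)}=2\sqrt{n_1}\big((\hat h^{(i)})^{1/2}-\hat h_n^{1/2}\big),\qquad \hat Q=\frac{\sum_ie^{-\|G^{(i)}\|^2/2}\,G^{(i)}\otimes G^{(i)}}{\sum_ie^{-\|G^{(i)}\|^2/2}} .$$

The exponential weights remove any need for moment bounds. Let $\hat x_k$ be the nonzero eigenvalues of the finite-rank operator $\hat Q$, with orthonormal eigenvectors $\hat e_k$. For a tuning constant $\eta\in(0,1]$, put

$$\hat\lambda_k=\frac{\hat x_k}{(1-\hat x_k)_+},\qquad \hat v_k=\max\{1-c\hat\lambda_k,\eta\},\qquad \hat\phi_k=\frac{\hat e_k}{\hat h_n^{1/2}}-\langle\hat e_k,\hat h_n^{1/2}\rangle .$$

The *filtered bootstrap* draws $Y_1,\dots,Y_N$ independently from $\hat h_n$ and accepts the whole resample with probability

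$$\exp\Big\{-\frac12\sum_k\Big(\frac1{\hat v_k}-1\Big)\Big(N^{-1/2}\sum_{i=1}^N\hat\phi_k(Y_i)\Big)^2\Big\}.\tag{4}$$

It repeats until a resample is accepted. Taking $\eta=1$ gives the ordinary bootstrap.

For a positive sequence $(y_k)$, let $D(y_k)$ be the total variation distance between $\bigotimes_kN(0,y_k)$ and $\bigotimes_kN(0,1)$. Our main results are the following two theorems.

**Theorem 3.1.** *Let the conditions in Appendix A hold and $N/n\to c\in(0,\infty)$. Under every local alternative, the filtered bootstrap satisfies*

$$\mathrm{err}_n\to D\big(\max\{1,c\lambda_k+\eta\}\big).$$

*Its acceptance probability converges in probability to $\prod_k\max\{1-c\lambda_k,\eta\}^{1/2}>0$. Moreover $\max_k\hat\lambda_k\to1/c^*$ in probability.*

**Theorem 3.2.** *Let the conditions in Appendix A hold and $N/n\to c\in(0,\infty)$. Every sequence of schemes satisfies*

$$\sup_F\ \liminf_{n\to\infty}\ \max_{(\tau,u)\in F}\mathrm{err}_n\ \ge\ \Delta(c):=D\big(\max\{1,c\lambda_k\}\big),$$

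*where $F$ ranges over finite sets of local alternatives. If instead $N/n\to\infty$, the left side equals 1.*

As $\eta\downarrow0$, the limit in Theorem 3.1 tends to $\Delta(c)$, since for $\eta\le1/2$ only the finitely many $k$ with $c\lambda_k>1/2$ matter. Hence $\Delta(c)$ is the exact local asymptotic minimax error, and it vanishes precisely when $c\le c^*$.

A single scheme has error tending to zero at every $(\theta,f)$ for which $c\le(1-\eta)c^*$. The ordinary bootstrap has limiting error $D(1+c\lambda_k)>0$ for every $c>0$.

No information is created. The output depends on the input, and the two cannot be pooled.

## 4 The Value of $c^*$

### 4.1 Application: Gaussian innovations

**Theorem 4.1.** *Assume (A), and let the true $f$ be centered normal. Then*

$$1/c^*=1+\tfrac12\,g^\top J^{-1}g,\qquad g=\nabla_\theta\log\textstyle\sum_j\psi_j^2 .$$

*In particular,*

$$c^*=\frac{(1+a^2)^2}{1+4a^2-a^4}\in[\tfrac45,1)\ \text{ for MA(1)},\qquad c^*=\frac{1-\varrho^2}{1+\varrho^2}\ \text{ for AR(1)}.$$

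| Coefficient | ±0.2 | 0.5 | 0.8 |
|---|---|---|---|
| MA(1) | 0.934 | 0.806 | 0.854 |
| AR(1) | 0.923 | 0.600 | 0.220 |

Table 1: Values of $c^*$ for the first-order linear Gaussian designs of CP.

### 4.2 Application: More independent observations than data

Write $\kappa_3=E\varepsilon^3/\sigma^3$ and $\kappa_4=E\varepsilon^4/\sigma^4$.

**Theorem 4.2.**

*(i) Under (A) and (F), if $\kappa_3=0$ then $c^*\le\max\{1,2/(\kappa_4-1)\}$.*

*(ii) Let $f$ be a centered finite mixture of normal densities. For the MA($q$) model at $a_j=a^j$,*

$$\lim_{q\to\infty}\lim_{a\uparrow1}c^*=\frac2{\kappa_4-1-\kappa_3^2}.$$

*(iii) There is an MA(1) process satisfying (A) and (F) with $c^*>1$.*

For a normal mixture with $\kappa_3=0$, some ARMA model therefore has $c^*>1$ if and only if $\kappa_4<3$. In that case the supremum of $c^*$ over all models is exactly $2/(\kappa_4-1)$.

Separated bimodal innovations gave the poorest results in the simulations of CP, but they are very favorable here. Equal components with means $\pm3/2$ and standard deviation $1/2$ give $\kappa_4=1.38$, so the supremum is $100/19$. For a suitable moving average, $n$ dependent observations thus yield $5n$ independent ones with vanishing error. Narrowing the components makes the ratio arbitrarily large.

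The explanation is that a long moving average has a nearly normal marginal, so its variance is almost all that must be learned. The series reveals the individual innovations, and sharply bimodal innovations determine their variance very accurately.

## 5 Conclusions

Under the conditions of Appendix A, an ARMA sample of size $n$ can be exchanged for $cn$ independent marginal observations when $c<c^*$. This cannot be done locally uniformly when $c>c^*$. The worst-case effective sample size given by (3) is thus attainable, and it may exceed $n$.

The tail condition is used to make $\sum_k\lambda_k$ finite. We make no claim for exponential or heavier tails, or for nonlinear autoregressions.

## 6 Appendix A: Technical conditions

Conditions on the process:

**(A)** The orders are known and $p+q\ge1$. The polynomials $1-\sum\varrho_iz^i$ and $1+\sum a_jz^j$ have exact degrees $p$ and $q$, no common zero, and no zero in the closed unit disk.

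**(F)** The density $f$ is positive and $C^2$, with mean zero. For some $C$, $|f'(x)|+|f''(x)|\le C(1+|x|)^Cf(x)$. For some $\alpha>1$ and $\beta>0$, $\log f(x)\sim-\beta|x|^\alpha$ as $|x|\to\infty$.

All centered finite normal mixtures satisfy (F). The constants need not be known.

Conditions on the estimator:

**(E)** $\sqrt n(\hat\theta-\theta)=J^{-1}n^{-1/2}\sum_{t\le n}Z_t\ell(\varepsilon_t)+o_P(1)$.

Adaptive estimators satisfy (E) under (A) and (F) without knowledge of $f$. See Drost et al. (1997) and Schick & Wefelmeyer (2002), and Kreiss (1987) for symmetric $f$.

**(K)** $K$ is a symmetric $C^2$ density supported in $[-1,1]$, $K_b(x)=K(x/b)/b$, and $b=n^{-1/3}$.

**(W)** $\nu$ solves $\sum w_t\hat\varepsilon_t=0$ with all $w_t>0$, so that $\sum w_t=n-m$. If there is no solution, or if $\hat\theta$ violates (A), $\hat h_n$ is the standard normal density.

## 7 Appendix B: Proofs

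Throughout, $C$ and $r\in(0,1)$ are constants, and $s=\sqrt h$. Unmarked norms and inner products are those of $L^2(\mathbb R)$.

### 7.1 Conditional densities

Fix $f$ and write $h_\theta=h_{\theta,f}$. Let $h_{j,\theta}(e)$ be the density of $X_0$ given $\varepsilon_{-j}=e$. Put $A_{j,\theta}(e)=h_{j,\theta}(e)-h_\theta$ and $A_\theta=\sum_jA_{j,\theta}$. The first lemma does not require invertibility.

**Lemma 7.1.** *Assume (F). Suppose that near $\theta_0$ the $\psi_j$ are $C^2$, and that they and their first two derivatives are bounded by $Cr^j$. Suppose also that $\psi_0=1$ and $\psi_{j_1}(\theta_0)\ne0$ for some $j_1\ge1$.*

*Then there are $\gamma>0$, $\beta_1<\beta$ and a neighborhood of $\theta_0$ on which the following hold, with $\mathcal H=L^2(e^{\gamma|x|^\alpha}dx)$ and $H(e)=\exp(\beta_1|e|^\alpha/2)$.*

*(i) $h_\theta(x)\ge C^{-1}\exp(-\gamma|x|^\alpha)$.*

*(ii) $h_\theta$ and $A_{j,\theta}(e)$ are $C^2$ maps into $\mathcal H$. The $\mathcal H$-norms of $A_{j,\theta}(e)$ and of its derivatives $\partial_\theta,\partial_e,\partial_e^2,\partial_\theta\partial_e$ are at most $Cr^jH(e)$.*

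*Proof.* Let $\alpha'=\alpha/(\alpha-1)$. We use Hölder's inequality with positive weights $\omega_l$:

$$\Big|\sum_lb_lz_l\Big|^\alpha\le\Big(\sum_l\omega_l^{1-\alpha'}|b_l|^{\alpha'}\Big)^{\alpha-1}\sum_l\omega_l|z_l|^\alpha .\tag{5}$$

Let $L$ be the $\ell^{\alpha'}$-norm of $(\psi_l(\theta_0))_l$, and $L_j$ that of $(\psi_l(\theta))_{l\ne j}$. Since two coefficients are nonzero, the $L_j$ are bounded away from $0$ and $\infty$, uniformly in $j$ and in $\theta$ near $\theta_0$.

Put $y=x-\psi_je$. Apply (5) to $x=\psi_je+L_j(y/L_j)$ with weights $1$ and $3/2$. On a small neighborhood, the first factor is at most some $\Lambda<L^\alpha$ for all $j$. Choose $\gamma\in(\beta/L^\alpha,\beta/\Lambda)$ and set $\beta_0=\gamma\Lambda<\beta$. Then

$$\gamma|x|^\alpha\le\beta_0|e|^\alpha+1.5\,\beta|y/L_j|^\alpha .\tag{6}$$

Take $i=0$ if $j\ge1$, and $i=j_1$ if $j=0$. Then

$$h_{j,\theta}(e)(x)=E\big[|\psi_i|^{-1}f(z)\big],\qquad z=\Big(y-\sum_{l\ne i,j}\psi_l\varepsilon_{-l}\Big)\Big/\psi_i .$$

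Let $R=\sum_lr^l|\varepsilon_{-l}|$. By (F), the derivatives of the integrand of order at most two in $(\theta,e)$ are bounded by

$$C(1+|e|)^2(1+R)^2\exp(-0.9\beta|z|^\alpha).$$

There is an extra factor $r^j$ if at least one derivative is in $e$.

Apply (5) to $y=\psi_iz+\sum_{l\ne i,j}\psi_l\varepsilon_{-l}$, with $\omega_l=1$ for $l\le l_0$ and $\omega_l=l^{-2}$ otherwise. For a large $l_0\ge j_1$ the first factor is at most $\frac98L_j^\alpha$, so

$$0.9|z|^\alpha\ge0.8|y/L_j|^\alpha-0.9\sum_l\omega_l|\varepsilon_{-l}|^\alpha .$$

By convexity, $E\exp(0.95\beta\omega|\varepsilon|^\alpha)\le1+C\omega$ for $0\le\omega\le1$. Hence $(1+R)^2\exp(0.9\beta\sum_l\omega_l|\varepsilon_{-l}|^\alpha)$ is integrable. The derivatives of $h_{j,\theta}(e)(x)$ are therefore bounded by $C(1+|e|)^2\exp(-0.8\beta|y/L_j|^\alpha)$.

By (6) and dominated convergence, $h_{j,\theta}(e)$ is $C^2$ into $\mathcal H$. It and its derivatives have norms at most $C(1+|e|)^2\exp(\beta_0|e|^\alpha/2)$, times $r^j$ for derivatives involving $e$. Now (ii) follows for any $\beta_1\in(\beta_0,\beta)$ from

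$$h_\theta=Eh_{j,\theta}(\varepsilon),\qquad A_{j,\theta}(e)=E\int_\varepsilon^e\partial_eh_{j,\theta}(e')\,de' .$$

For (i), since $\gamma>\beta/L^\alpha$, duality gives $y_0,\dots,y_{l_1}$ with $\sum\psi_l(\theta_0)y_l=1$ and $\beta\sum|y_l|^\alpha<\gamma$. In $h_\theta(x)=Ef(x-\sum_{l\ge1}\psi_l\varepsilon_{-l})$, keep only the event

$$|\varepsilon_{-l}-y_lx|\le1\quad(1\le l\le l_1),\qquad\sum_{l>l_1}r^l|\varepsilon_{-l}|\le C .$$

On it, the argument of $f$ is $y_0x+O(1+|\theta-\theta_0||x|)$. For each $\delta>0$ we have $f(y)\ge C_\delta^{-1}\exp(-(1+\delta)\beta|y|^\alpha)$. Taking $\delta$ and the neighborhood small proves (i). ∎

By (i), division by $\sqrt{h_\theta}$ maps $\mathcal H$ into $L^2(\mathbb R)$. This map is uniformly bounded and strongly continuous in $\theta$. We also have $EA_\theta(\varepsilon)=0$ for all $\theta$, and $EH(|\varepsilon|+1)^2<\infty$. At the true $\theta$, put

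$$A^\circ(e)=A_\theta(e)-e\,\sigma^{-2}E[\varepsilon A_\theta(\varepsilon)],$$

so that $(B\phi)(e)=\int\phi\,A^\circ(e)\,dx$.

### 7.2 Linearization

**Lemma 7.2.** *Assume (A) and (F). Let $\sqrt n(\theta_n-\theta)\to\tau$. Let $f_n$ be any $C^1$ densities such that*

$$\int|f_n'|\le n,\qquad\chi_n^2:=\int\frac{(f_n-f)^2}f\le n^{-3/5},\qquad\sqrt n\int A_{\theta_n}(e)f_n(e)\,de\to A_\infty\ \text{ in }\mathcal H .$$

*Then $2\sqrt n(h_{\theta_n,f_n}^{1/2}-s)\to(A_\infty+\dot h^\top\tau)/s$ in $L^2(\mathbb R)$.*

*Proof.* Let $g_n$ and $\bar g_n>0$ be densities with $\bar g_n\to h$ in $L^1$. If $\sqrt n(g_n-\bar g_n)/\sqrt{\bar g_n}$ converges in $L^2$, then $2\sqrt n(\sqrt{g_n}-\sqrt{\bar g_n})$ has the same limit. Indeed, the two differ by the factor $2\sqrt{\bar g_n}/(\sqrt{g_n}+\sqrt{\bar g_n})$, which is bounded and tends to 1 locally in measure. With Lemma 7.1 this gives $2\sqrt n(h_{\theta_n}^{1/2}-s)\to\dot h^\top\tau/s$.

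Now let $g_n$ be the density of $\sum_j\psi_j(\theta_n)\varepsilon_{-j}$ when $\varepsilon_0,\dots,\varepsilon_{-m}$ have density $f_n$ and the other innovations have density $f$. With $u_n=f_n/f-1$,

$$\frac{g_n}{h_{\theta_n}}=E_{\theta_n,f}\Big[\prod_{j\le m}\big(1+u_n(\varepsilon_{-j})\big)\,\Big|\,X_0=\cdot\Big].$$

The sum of the terms of degree at least two in the product has second moment

$$(1+\chi_n^2)^{m+1}-1-(m+1)\chi_n^2=O(m^2n^{-6/5})=o(1/n).$$

Conditioning does not increase this. The $j$th linear term contributes $h_{\theta_n}^{-1}\int A_{j,\theta_n}f_n$. By Lemma 7.1 and Cauchy–Schwarz, $\sum_{j>m}\int A_{j,\theta_n}f_n$ has $\mathcal H$-norm $O(r^m)$. Hence $\sqrt n(g_n-h_{\theta_n})/h_{\theta_n}^{1/2}\to A_\infty/s$, and the first paragraph applies again.

Finally, couple the innovations with index $j>m$ and use the smoothness of the density of $\varepsilon_0$. This gives

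$$\|h_{\theta_n,f_n}^{1/2}-g_n^{1/2}\|^2\le\int|h_{\theta_n,f_n}-g_n|\le Cr^m\int|f_n'|=o(1/n).\qquad∎$$

**Lemma 7.3.** *Under the conditions in Appendix A, $\int(\hat f_n-f)^2/f=o_P(n^{-3/5})$. Moreover, in $\mathcal H$,*

$$\int A_{\hat\theta}(e)\hat f_n(e)\,de=\frac1n\sum_{t\le n}A^\circ(\varepsilon_t)+o_P(n^{-1/2}).$$

*Proof.* Write "ave" for averages over $m<t\le n$, and $\bar\varepsilon=\operatorname{ave}\varepsilon_t$. Write $\tilde O(\delta_n)$ for $O_P(\delta_n\log^Cn)$, uniformly in $t$ and $x$.

By (F), $\max_t|\varepsilon_t|=o_P(\log n)$ and $\max_t\sum_jr^j|X_{t-j}|=O_P(\log n)$. Taylor's formula gives

$$\hat\varepsilon_t=\varepsilon_t-Z_t^\top(\hat\theta-\theta)+\tilde O(n^{-1}).$$

Here $Z_t$ is centered and depends only on innovations before time $t$. The decreasing function $\nu\mapsto\operatorname{ave}\hat\varepsilon_t/(1+\nu\hat\varepsilon_t)$ equals $\bar\varepsilon-\nu\sigma^2+\tilde O(n^{-1})$ for $|\nu|\le n^{-1/2}\log n$. So its root exists with probability tending to one, and

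$$w_t=1-\bar\varepsilon\varepsilon_t/\sigma^2+\tilde O(n^{-1}).$$

Let $I=[-\log n,\log n]$. With probability tending to one, $\hat f_n$ vanishes off $I$, and $\int_{I^c}f=o(1/n)$. For $x\in I$ and $|y|\le2b$, (F) gives, for large $n$,

$$f(x+y)\le2f(x),\qquad|f'(x+y)|+|f''(x+y)|\le f(x)\log^Cn .$$

Define

$$R_0(x)=\operatorname{ave}K_b(x-\varepsilon_t),\quad R_1(x)=\operatorname{ave}Z_tK_b'(x-\varepsilon_t),\quad R_2(x)=b^{-1}\operatorname{ave}1\{|x-\varepsilon_t|\le2b\}.$$

A second-order expansion yields

$$\hat f_n=R_0+(\hat\theta-\theta)^\top R_1+\tilde O(n^{-1/2}+n^{-1}b^{-2})R_2 .$$

On $I$ we have

$$E(R_0-f)^2\le\frac{Cf}{nb}+b^4f^2\log^Cn,\qquad E|R_1|^2\le\frac{Cf}{nb^3}+f^2\log^Cn,\qquad ER_2^2\le\frac{Cf}{nb}+Cf^2 .$$

For the middle bound, split $R_1$ into a martingale average and $(K_b*f')\operatorname{ave}Z_t$. Dividing by $f$ and integrating over $I$ gives $\int(\hat f_n-f)^2/f=\tilde O(n^{-2/3})$.

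For the second claim, Lemma 7.1 and the symmetry of $K$ give

$$w_t\int A_{\hat\theta}(\hat\varepsilon_t+by)K(y)\,dy=A_{\hat\theta}(\varepsilon_t)-\frac{\bar\varepsilon\varepsilon_t}{\sigma^2}A_\theta(\varepsilon_t)-\partial_eA_\theta(\varepsilon_t)Z_t^\top(\hat\theta-\theta)+\tilde O(n^{-2/3})H(|\varepsilon_t|+1).$$

Average over $t$. The third term is $o_P(n^{-1/2})$ by the ergodic theorem, because $EZ_t=0$. In the first term, replacing $\hat\theta$ by $\theta$ costs $o_P(n^{-1/2})$, because $\partial_\theta A_\theta(\varepsilon)$ is centered, continuous in $\theta$, and dominated by $CH(\varepsilon)$. The law of large numbers applied to the second term finishes the proof. ∎

### 7.3 Proof of Theorem 2.1

*Proof.* Put $G_n=2\sqrt n(\hat h_n^{1/2}-s)$, and first consider the fixed model. By (E), Lemma 7.3 and the central limit theorem in $\mathcal H$, the pair $\sqrt n(\hat\theta-\theta,\int A_{\hat\theta}\hat f_n)$ is tight. Also $\int|\hat f_n'|\le C/b$. By a subsequence argument, the expansion in Lemma 7.2 is uniform when this pair stays in a compact set. Therefore

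$$G_n=n^{-1/2}\sum_{t\le n}\zeta_t+o_P(1),\qquad\zeta_t=\big\{A^\circ(\varepsilon_t)+\dot h^\top J^{-1}Z_t\ell(\varepsilon_t)\big\}/s .$$

The $\zeta_t$ are stationary ergodic martingale differences with $E\|\zeta_t\|^2<\infty$. The martingale central limit theorem handles finite-dimensional projections, and orthogonality of the increments bounds the remainder. So $G_n\Rightarrow G$. The two parts of $\zeta_t$ are uncorrelated because $EZ_t=0$, which gives the variance $V$.

To treat local alternatives, adjoin $X_{1-p},\dots,X_0,\varepsilon_{1-q},\dots,\varepsilon_0$ to the data. Our procedures ignore these values, and they can only help a competing scheme. The model is locally asymptotically normal (Kreiss (1987), Schick & Wefelmeyer (2002)). That is, the log-likelihood ratio of $(\tau,u)$ to $(0,0)$ is

$$n^{-1/2}\sum_{t\le n}\{u(\varepsilon_t)+\tau^\top Z_t\ell(\varepsilon_t)\}-\tfrac12\{Eu(\varepsilon)^2+\tau^\top J\tau\}+o_P(1).\tag{7}$$

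Under (F), this is the second-order Taylor expansion of the likelihood given the initial values. By (A), those values are a full-rank linear function of past innovations, so their law converges in total variation and contributes $o_P(1)$.

Le Cam's third lemma now gives $G_n\Rightarrow G+g_0$ under $(\tau,u)$, where

$$g_0=\{E[A^\circ(\varepsilon)u(\varepsilon)]+\dot h^\top\tau\}/s .\tag{8}$$

Lemma 7.2 gives $2\sqrt n(h_n^{1/2}-s)\to g_0$. Subtracting completes the proof. ∎

### 7.4 Proof of Theorem 3.1

*Proof.* Let $S$ be the covariance operator of $G$. Since $V(1)=0$, we can choose an orthonormal basis $(\phi_ks)$ of $\{s\}^\perp$ consisting of eigenvectors of $S$. In this proof the $\lambda_k$ include any zero eigenvalues and need not be ordered. This does not affect $D$. Put

$$v_k=\max\{1-c\lambda_k,\eta\},\qquad\omega_k=1/v_k-1,$$

so that $\sum_k\omega_k<\infty$.

*Step 1: the filter is consistent.* Work first under the fixed model. Replacing $\hat h_n$ by $h$ moves every $G^{(i)}$ by the same $o_P(1)$ vector. After this replacement the $G^{(i)}$ are identically distributed and converge in law to $G$.

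An ARMA process whose innovations have a density is strongly mixing (Mokkadem (1988)). So the average over blocks of any bounded function has variance tending to zero. Testing against a countable convergence-determining class shows that the empirical law of the $G^{(i)}$ converges weakly, in probability, to the law of $G$.

The map $g\mapsto e^{-\|g\|^2/2}g\otimes g$ is bounded and continuous in trace norm. Hence, in trace norm and in probability,

$$\hat Q\to Q=\frac{E[e^{-\|G\|^2/2}G\otimes G]}{Ee^{-\|G\|^2/2}}=S(I+S)^{-1}.$$

This proves $\max_k\hat\lambda_k\to1/c^*$.

Let $\omega(x)=1/\max\{1-cx/(1-x)_+,\eta\}-1$, and set $\hat T=\omega(\hat Q)^{1/2}$ and $T=\omega(Q)^{1/2}$. Both $\omega$ and $\omega(x)/x$ extend continuously to $[0,\infty)$. So $\hat T\to T$ in operator norm and $\operatorname{tr}\hat T^2\to\operatorname{tr}T^2$. Together these give $\hat T\to T$ in Hilbert–Schmidt norm. By contiguity, all of this persists under local alternatives.

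*Step 2: the conditional likelihood ratio.* Let $Y=(Y_1,\dots,Y_N)$ have law $h^{\otimes N}$, independently of the data. Write $\hat s=\hat h_n^{1/2}$, and identify Hilbert–Schmidt operators with their kernels. Define the $L^2(\mathbb R)$-valued functions

$$\hat\Psi(y)=\hat T(\cdot,y)/\hat s(y),\qquad\Psi(y)=T(\cdot,y)/s(y),$$

with $\hat\Psi=0$ where $\hat s=0$. Put $U_n=N^{-1/2}\sum_i\{\hat\Psi(Y_i)-\int\hat\Psi\hat h_n\}$. Then (4) equals $e^{-\|U_n\|^2/2}$. Given the data, the output of the scheme has the following density with respect to $h^{\otimes N}$:

$$L_n=\frac{e^{-\|U_n\|^2/2}}{P_n^{\rm acc}}\prod_{i\le N}\frac{\hat h_n}{h}(Y_i),$$

where $P_n^{\rm acc}$ is the acceptance probability.

Let $W_{nk}=N^{-1/2}\sum_i\phi_k(Y_i)$ and $\xi_{nk}=\sqrt c\,\langle G_n,\phi_ks\rangle$. The density of $N(\xi,v_k)$ relative to $N(0,1)$ is

$$l_k(\xi,w)=v_k^{-1/2}\exp\{\xi w-\xi^2/2-\omega_k(w-\xi)^2/2\}.$$

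With $L_{n,d}=\prod_{k\le d}l_k(\xi_{nk},W_{nk})$, we claim that

$$\lim_{d\to\infty}\limsup_{n\to\infty}P(|L_n-L_{n,d}|>\epsilon)=0\qquad\text{for all }\epsilon>0.\tag{9}$$

The data enter only through $(G_n,\hat T)$. By Skorokhod's representation and dominated convergence, it suffices to treat nonrandom sequences with $G_n\to g$ and $\hat T\to T$. Put $\xi_k=\sqrt c\,\langle g,\phi_ks\rangle$.

We have $\sqrt N(\hat s-s)\to\sqrt c\,g/2$ in $L^2$. The standard expansion under differentiability in quadratic mean (van der Vaart & Wellner (1996), Lemma 3.10.11) therefore gives

$$\sum_i\log\frac{\hat h_n}h(Y_i)=\sum_k(\xi_kW_{nk}-\xi_k^2/2)+o_P(1).\tag{10}$$

In particular, $\hat h_n^{\otimes N}$ and $h^{\otimes N}$ are mutually contiguous.

Next, let

$$U_n^0=N^{-1/2}\sum_i\Psi(Y_i)-\sqrt c\,Tg,\qquad\text{so that}\quad\|U_n^0\|^2=\sum_k\omega_k(W_{nk}-\xi_k)^2 .$$

Choose a bounded $\Psi_0$ with $\int\Psi_0h=0$ and $\int\|\Psi-\Psi_0\|^2h\le\delta^2$. The difference $U_n-U_n^0$ is the sum of three terms.

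1. The first is $N^{-1/2}\sum_i(\hat\Psi-\Psi_0)(Y_i)$, centered under $\hat h_n$. Under $\hat h_n^{\otimes N}$ its second moment is at most $\int\|\hat T(\cdot,y)-\Psi_0(y)\hat s(y)\|^2dy\le\delta^2+o(1)$.
2. The second is $N^{-1/2}\sum_i(\Psi_0-\Psi)(Y_i)$. Under $h^{\otimes N}$ its second moment is at most $\delta^2$.
3. The third is $\sqrt c\,Tg-\sqrt N\int\Psi_0\hat h_n$. It tends to $\sqrt c\int(\Psi-\Psi_0)sg$, whose norm is at most $\sqrt c\,\|g\|\delta$.

Since $\delta$ is arbitrary, mutual contiguity gives $U_n-U_n^0\to0$ in probability under both laws.

The terms with $k>d$ in (10) and in $\|U_n^0\|^2$ are negligible as $n\to\infty$ and then $d\to\infty$. Under $h^{\otimes N}$ this holds because $\sum\xi_k^2$ and $\sum\omega_k$ are finite. Under $\hat h_n^{\otimes N}$ it then holds by contiguity. Under the latter law, the third lemma shows that $(W_{nk}-\xi_k)_{k\le d}$ is asymptotically standard normal. Therefore

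$$P_n^{\rm acc}\to\prod_k(1+\omega_k)^{-1/2}=\prod_kv_k^{1/2}.$$

It follows that $\log L_n-\log L_{n,d}$ is negligible in the same double limit. Since $EL_n=1$, this proves (9).

*Step 3: averaging over the data.* Return to random data under $(\tau,u)$. The error is

$$\mathrm{err}_n=\tfrac12E\big|E(L_n\mid Y)-L_n^0\big|,\qquad L_n^0=\prod_i\frac{h_n}h(Y_i).$$

Put $\mu_k=\sqrt c\,\langle g_0,\phi_ks\rangle$. The finite-dimensional laws of $(\xi_{nk},W_{nk})_k$ converge to those of independent variables $\xi_k\sim N(\mu_k,c\lambda_k)$ and $W_k\sim N(0,1)$.

Almost surely $\sum\xi_k^2<\infty$, and $\sum(1-v_k)<\infty$. By Kakutani's theorem, the product $L=\prod_kl_k(\xi_k,W_k)$ converges in $L^1$ and has mean one. By (9), $L_n\Rightarrow L$. As $EL_n=EL$, the sequence $L_n$ is uniformly integrable. Hence

$$\lim_{M\to\infty}\limsup_{d\to\infty}\limsup_{n\to\infty}E|L_n-L_{n,d}\wedge M|=0.$$

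The same argument approximates $L_n^0$ by $M\wedge\exp\sum_{k\le d}(\mu_kW_{nk}-\mu_k^2/2)$.

Fix $d$ and $M$. Then $E(L_{n,d}\wedge M\mid Y)$ is the function $w\mapsto E[M\wedge\prod_{k\le d}l_k(\xi_{nk},w_k)]$, evaluated at $(W_{nk})_{k\le d}$. These functions are bounded and converge locally uniformly. Letting $n$, $d$ and $M$ tend to infinity in that order gives

$$\mathrm{err}_n\to\tfrac12E\Big|E(L\mid W)-\exp\sum_k(\mu_kW_k-\mu_k^2/2)\Big| .$$

This is the total variation distance between $\bigotimes_kN(\mu_k,v_k+c\lambda_k)$ and $\bigotimes_kN(\mu_k,1)$. The common shift is irrelevant, and $v_k+c\lambda_k=\max\{1,c\lambda_k+\eta\}$. ∎

### 7.5 Proof of Theorem 3.2

*Proof.* Let $\phi_1,\dots,\phi_d$ be the eigenfunctions with $c\lambda_k>1$. If there are none, there is nothing to prove. Put $\Gamma=\operatorname{diag}(c\lambda_1,\dots,c\lambda_d)$ and $W=N^{-1/2}\sum_i(\phi_k(Y_i))_{k\le d}$.

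If $Y$ has law $h_n^{\otimes N}$, then (8) and the third lemma give $W-\mu\Rightarrow N(0,I_d)$, where

$$\mu_k(\tau,u)=\sqrt c\,\big\{E[(B\phi_k)(\varepsilon)u(\varepsilon)]+d_{\phi_k}^\top\tau\big\}.$$

The admissible $u$ are dense in the range of $\Pi$. For the inner product in (7), $\mu_k$ thus has representer $\sqrt c\,(J^{-1}d_{\phi_k},B\phi_k)$. These representers have Gram matrix $\Gamma$.

Now let $Y$ be the output of a scheme, so that $W$ is a randomized estimator of $\mu$. We use the local asymptotic minimax theorem (van der Vaart & Wellner (1996), Theorem 3.11.5). For any closed, convex, symmetric set $\mathcal E$ it gives

$$\sup_F\liminf_n\max_{(\tau,u)\in F}P(W-\mu\notin\mathcal E)\ge1-N(0,\Gamma)(\mathcal E).$$

Let $\mathcal E$ be the set where the density of $N(0,I_d)$ is at least that of $N(0,\Gamma)$. Since every $c\lambda_k>1$, it is a centered ellipsoid. Comparing the probability of $\{W-\mu\in\mathcal E\}$ under the two laws of $Y$ yields the lower bound

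$$N(0,I_d)(\mathcal E)-N(0,\Gamma)(\mathcal E)=\Delta(c).$$

If $N/n\to\infty$, keep only the first $\lfloor cn\rfloor$ outputs and let $c\to\infty$. Then $\Delta(c)\to1$, because $\lambda_1>0$. ∎

### 7.6 Proof of Theorem 4.1

*Proof.* Put $\bar\psi_j=\psi_j/(\sum_l\psi_l^2)^{1/2}$. Let $P_k$ be the orthonormal Hermite polynomials, and $\phi^{(k)}(x)=P_k(x/\sqrt{EX_0^2})$. Mehler's formula gives

$$B\phi^{(k)}=\Big(\sum_j\bar\psi_j^k\Big)P_k(\cdot/\sigma)\quad(k\ge2),\qquad B\phi^{(0)}=B\phi^{(1)}=0.$$

Changing $\theta$ only rescales $h$. So $d_{\phi^{(2)}}=g/\sqrt2$, and $d_{\phi^{(k)}}=0$ for $k\ne2$.

Thus $V$ is diagonal in this basis. Its entry at $k=2$ is $1+g^\top J^{-1}g/2$, and the other entries are at most 1. For MA(1), $J^{-1}=1-a^2$ and $g=2a/(1+a^2)$, and $c^*$ is smallest at $a^2=1/3$. For AR(1), $J^{-1}=1-\varrho^2$ and $g=2\varrho/(1-\varrho^2)$. ∎

### 7.7 Proof of Theorem 4.2

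Let $S_M=\varepsilon_1+\dots+\varepsilon_M$, and define

$$\Lambda_M(f)=\sup\big\{M^2\|\Pi E[\phi(S_M)\mid\varepsilon_1=\cdot\,]\|_{L^2(f)}^2:\ E\phi(S_M)^2\le1\big\}.$$

The eigenvalue $\Lambda_M/M^2$ was studied by Johnson (2020) in connection with Fisher information. He bounded it below with a quadratic test function, and used a Gaussian component to obtain a trace bound. We borrow both devices. The proof of (ii) shows that his quadratic bound is asymptotically sharp for normal mixtures.

**Lemma 7.4.** *Under (F), in the MA($q$) model at $a_j=a^j$, we have $\lambda_1\to\Lambda_{q+1}(f)$ as $a\uparrow1$.*

*Proof.* Apply Lemma 7.1 at $\theta_0=(1,\dots,1)$. By dominated convergence, the covariance operator of $A^\circ(\varepsilon)/\sqrt{h_\theta}$ is norm continuous at $\theta_0$. Its norm there is $\Lambda_{q+1}(f)$. Also $\dot h_\theta/\sqrt{h_\theta}$ stays bounded in $L^2$. It remains to show that $J^{-1}\to0$.

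For a unit vector $y$,

$$E(y^\top Z_t)^2=\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi\frac{|\sum_{j=1}^qy_je^{ijx}|^2}{|\sum_{j=0}^qa^je^{ijx}|^2}\,dx .$$

At $a=1$ the denominator has $q$ distinct zeros on the unit circle, while the numerator has at most $q-1$. So the integral is infinite there. Fatou's lemma and compactness of the unit sphere show that the smallest eigenvalue of $J$ tends to infinity. ∎

*Proof of (i).* Take $\phi(x)=x^2$, and let $\bar\psi_j$ be as in Section 7.6. Since $\kappa_3=0$, we have $(B\phi)(e)=(e^2-\sigma^2)\sum_j\psi_j^2$. By (3),

$$c^*\le\frac{\operatorname{Var}X_0^2}{E(B\phi)(\varepsilon)^2}=\frac{2+(\kappa_4-3)\sum_j\bar\psi_j^4}{\kappa_4-1}.$$

The claim follows because $0\le\sum_j\bar\psi_j^4\le1$. ∎

*Proof of (ii).* Write $\varepsilon$ as the sum of an $N(0,\delta^2)$ variable and an independent one, with $\delta>0$. Let $g_M$ be the density of $S_{M-1}/\sqrt M$. Then $\bar g_M(x)=Eg_M(x-\varepsilon/\sqrt M)$ is the density of $S_M/\sqrt M$.

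The density $g_M$ is a location mixture of normals with variance $v=\delta^2(1-1/M)$. Jensen's inequality over the mixture gives, for $k\le3$,

$$\int\Big|\frac{g_M^{(k)}}{g_M}\Big|^8g_M\le C,\qquad\int\frac{g_M(x-y)^3}{g_M(x-y')^2}\,dx\le e^{3(y-y')^2/v}.$$

Also $\bar g_M(x)^{-2}\le Eg_M(x-\varepsilon/\sqrt M)^{-2}$, and $\varepsilon$ is sub-Gaussian. Hence, for large $M$,

$$\int\frac{g_M(x-y)^3}{\bar g_M(x)^2}\,dx\le Ce^{Cy^2}.$$

Hölder's and Chebyshev's inequalities now yield

$$\int\frac{g_M'''(x-y)^2}{\bar g_M(x)}\,dx\le Ce^{Cy^2},\qquad\int_{|x|>R}\frac{(g_M'')^2}{\bar g_M}\le CR^{-1/2}.\tag{11}$$

For bounded $\phi$ with $\int\phi^2\bar g_M\le1$, put $\Phi(y)=\int\phi(x)g_M(x-y)\,dx$. By (11), $|\Phi'''(y)|\le Ce^{Cy^2}$. So, uniformly in $\phi$,

$$M\Phi(e/\sqrt M)=(\text{affine in }e)+\tfrac12\Phi''(0)e^2+O\big(M^{-1/2}|e|^3\exp(Ce^2/M)\big).$$

The remainder tends to zero in $L^2(f)$. The projection under $\Pi$ of $e\mapsto e^2$ has squared norm $\sigma^4(\kappa_4-1-\kappa_3^2)$. Moreover,

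$$\sup_\phi\Phi''(0)^2=\int\frac{(g_M'')^2}{\bar g_M}\to\frac2{\sigma^4}.$$

To see this limit, apply the central limit theorem to the mixing laws. It shows that $\bar g_M$ and $g_M''$ converge locally uniformly to the $N(0,\sigma^2)$ density and its second derivative. The tails are controlled by (11).

Thus $\Lambda_M\to(\kappa_4-1-\kappa_3^2)/2$, and Lemma 7.4 completes the proof. ∎

*Proof of (iii).* Let $f_0$ be the standard normal density. Choose an even $u\in C_c^\infty$ with $\int uf_0=\int x^2uf_0=0$ and $\int x^4uf_0=-1$. For small $\delta>0$, the density $f_\delta=f_0(1+\delta u)$ satisfies (F) and has $\kappa_4=3-\delta$.

Write $\Lambda_2(f_\delta)=\sup_\phi\mathcal N_\delta(\phi)/\mathcal D_\delta(\phi)$, where $\mathcal N_\delta$ is the form in the definition of $\Lambda_2$ and $\mathcal D_\delta(\phi)=E\phi(S_2)^2$. Norms and orthogonality below refer to $L^2(N(0,2))$. Since $f_\delta/f_0=1+O(\delta)$ uniformly, both forms are within $C\delta\|\phi\|^2$ of their values at $\delta=0$.

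By the Hermite calculation in Section 7.6, $\mathcal N_0$ has eigenvalue 1 at $\phi_*=(x^2-2)/\sqrt8$. Its other eigenvalues are at most $1/2$. Direct calculation gives

$$R_\delta:=\frac{\mathcal N_\delta(\phi_*)}{\mathcal D_\delta(\phi_*)}=\frac{2(\kappa_4-1)}{\kappa_4+1}\le1-\frac\delta4 .$$

Therefore, for $\chi\perp\phi_*$, real $y$ and small $\delta$,

$$(\mathcal N_\delta-R_\delta\mathcal D_\delta)(y\phi_*+\chi)\le C\delta|y|\,\|\chi\|-\tfrac14\|\chi\|^2\le C^2\delta^2y^2 .$$

Hence $\Lambda_2(f_\delta)\le1-\delta/4+O(\delta^2)$, which is below 1 for small $\delta$. By Lemma 7.4, $c^*>1$ for all $a<1$ sufficiently close to 1. ∎
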